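# Prime components: the finest template-based partition for checking strong coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda and Zaffalon showed that Walley's strong coherence of a collection of conditional lower previsions can be checked separately on the superblocks of a graph. The graph depends only on the *template* of the collection, that is, on which variables stand on each side of each conditioning bar. They observed that their partition is not optimal, and asked for a finest one. We solve this problem. We define the *prime components* of a template, which are computable in polynomial time, and prove that coherence within each component implies joint coherence, for arbitrary possibility spaces. If every variable has at least two values, a partition has this property if and only if it splits no prime component. We then allow the subcollections to overlap. For the property of avoiding partial loss, we determine all the families that can occur as the minimal inconsistent subcollections, for a suitable choice of finite spaces. Hence no overlapping decomposition valid for all finite spaces improves on the prime components. The same holds for coherence when the conditioning sets within each component are pairwise incomparable.

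**Keywords.** Strong coherence, avoiding partial loss, conditional lower previsions, coherence graph, prime component.

## 1 Introduction

Consider a model made of the six assessments

$$
\begin{gathered}
\underline P_1(X_1),\quad \underline P_2(X_2|X_1,X_3),\quad \underline P_3(X_3|X_1,X_2),\\
\underline P_4(X_5|X_3),\quad \underline P_5(X_5|X_3,X_4),\quad \underline P_6(X_4|X_3).
\end{gathered}
$$

Each is a conditional lower expectation, and we want to know whether together they are coherent in Walley's strong sense [11]. We would prefer to examine small groups of assessments, chosen without looking at any numerical value.

The main theorem of Miranda and Zaffalon [7, Theorem 3] provides such groups, called *superblocks*. A superblock collects everything that lies upstream of a variable that is assessed twice or belongs to a cycle. In our example this gives no reduction, since all six assessments lie upstream of $X_5$. Miranda and Zaffalon proved that superblocks are optimal for *weak* coherence. For strong coherence they gave an example in which a finer partition works, and posed the problem of finding a finest one [7, Section 6].

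This paper gives the answer. In the example it is

$$\{\underline P_1\},\qquad \{\underline P_2,\underline P_3\},\qquad \{\underline P_4,\underline P_5,\underline P_6\}.$$

If $\underline P_6(X_4|X_3)$ is replaced by $\underline P_6(X_4)$, then no partition into two or more groups works, even for binary variables. One principle explains both facts: a coherent group of assessments leaves free the variables on which *all* its members condition, and it can constrain every other variable that it mentions.

After the preliminaries of Sections 2 and 3, we turn this principle into the notion of a *prime component* in Section 4. Section 5 contains the main results. Theorem 1 shows, for arbitrary spaces, that coherence can be checked one component at a time, and within a component one value of the common conditioning variables at a time. Theorem 2 shows that every partition that splits a component fails, provided each variable has at least two values. It fails even for precise probabilities. The gain over superblocks is unbounded: a single superblock of any even size may consist of components of size two.

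Section 6 considers groups that overlap. Theorem 3 describes all the possible patterns of minimal subcollections that fail to avoid partial loss, when the spaces may be chosen freely. It follows that overlapping groups cannot improve on the prime components for this property, if they are to work on all finite spaces. For coherence we reach the same conclusion when no two conditioning sets in a component are nested, and we show that some such restriction is needed.

The closest earlier work is [7] and its journal version [8], which adds a polynomial-time algorithm for the superblocks and several applications. The same authors later combined coherence graphs with propagation on junction trees to study compatibility [9]. Other reductions [2, 3] exploit the logical or numerical content of a particular assessment. We know of no earlier solution to the problem posed in [7].

## 2 Conditional lower previsions

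We recall what we need from [11], in the setting of [7]. Let $V=\{1,\dots,n\}$, and let each variable $X_v$ take values in a non-empty set $\mathcal X_v$. For $J\subseteq V$ put $\mathcal X_J=\prod_{v\in J}\mathcal X_v$, and write $\mathcal X^n$ for $\mathcal X_V$. The restriction of $x\in\mathcal X^n$ to $J$ is $x_J$. For $c\in\mathcal X_J$ we put $[c]=\{x\in\mathcal X^n:x_J=c\}$, which is the whole space if $J=\emptyset$. A *gamble* is a bounded real function on $\mathcal X^n$. A gamble or a set is *$J$-measurable* if it depends only on $x_J$. The indicator of a set $E$ is $\mathbb I_E$.

Let $M=\{1,\dots,m\}$. For each $j\in M$ we are given disjoint sets $O_j\neq\emptyset$ and $I_j$ of variables, the pairs $(O_j,I_j)$ being distinct. Put $U_j=O_j\cup I_j$, and call the sets $[x_{I_j}]$ the *$j$-events*. A *conditional lower prevision* $\underline P_j(X_{O_j}|X_{I_j})$ assigns a real number $\underline P_j(f|E)$ to each $U_j$-measurable gamble $f$ and each $j$-event $E$.

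We always assume *separate coherence*: $\underline P_j(\cdot|E)$ is positively homogeneous and superadditive, and $\underline P_j(f|E)\ge\inf_Ef$. If it is also additive, the prevision is *linear*. Separate coherence gives

$$\underline P_j(g|E)\ \ge\ \underline P_j(f|E)+\inf_E(g-f).\tag{1}$$

Thus $\underline P_j(f|E)$ depends only on the values of $f$ on $E$, and is zero when these vanish. Put

$$G_j(f|E)=\mathbb I_E\,\big(f-\underline P_j(f|E)\big),\qquad G_j(f)=\sum_E G_j(f|E),$$

where $E$ ranges over the $j$-events. The *support* of $f$ is the set of $j$-events on which $f$ is not identically zero. We identify $S\subseteq M$ with the subcollection $(\underline P_j)_{j\in S}$.

**Definition 1.** A *test* on $S$ consists of a $U_j$-measurable gamble $f_j$ for each $j\in S$ and, optionally, a *target* $(j_0,f_0,E_0)$. Here $j_0\in S$, the gamble $f_0$ is $U_{j_0}$-measurable, and $E_0$ is a $j_0$-event. The *events* of the test are $E_0$ and the members of the supports of the $f_j$, $j\in S$. Its *gain* is

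$$h=\sum_{j\in S}G_j(f_j)-G_{j_0}(f_0|E_0).$$

If there is no target, $E_0$ and the last term are omitted. The test is *passed* if it has no events, or if $\sup_Eh\ge0$ for one of its events $E$.

The set $S$ is *coherent* if it passes every test. It *avoids partial loss* if it passes every test without a target.

These are Walley's notions [11, Section 7.1]. His definition of coherence mentions only tests with a target. This makes no difference, because a test without a target that has a $j$-event $E$ can be given the target $(j,0,E)$. A test with no events has gain zero.

Both properties are inherited by subsets. Singletons have both: on any event $E$ of a test on $\{j\}$ the gain has the form $G_j(f|E)-G_j(g|E)$, and its supremum on $E$ is non-negative by (1).

We say that $S$ *incurs sure loss* if some test without a target has $\sup h<0$. This excludes both properties. It also excludes *weak coherence*, which asks only that $\sup h\ge0$ for every test.

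Our counterexamples come from well-orders of $\mathcal X^n$, for which we use the axiom of choice when the spaces are infinite. Given a well-order $\prec$, let $\mu_j^\prec(x)$ be the least point of $[x_{I_j}]$, and define

$$P_j^\prec\big(f\,\big|\,[x_{I_j}]\big)=f\big(\mu_j^\prec(x)\big),\qquad R_j(\prec)=\{x:\ x_{U_j}=\mu_j^\prec(x)_{U_j}\}.$$

Put $R_S(\prec)=\bigcap_{j\in S}R_j(\prec)$. The set $R_j(\prec)$ is $U_j$-measurable and contains the least point of every $j$-event. So the linear prevision $P_j^\prec$ gives it probability one, conditional on any $j$-event. This construction is the extreme case of the zero-layers of [4], and is familiar from preferential models of default reasoning [5].

**Lemma 1.**

(a) *For every well-order $\prec$, the previsions $P_j^\prec$, $j\in M$, are coherent.*

(b) *For $j\in S$, let $R_j$ be a $U_j$-measurable set with $\underline P_j(\mathbb I_{R_j}|E)=1$ for every $j$-event $E$. If $\bigcap_{j\in S}R_j=\emptyset$, then $S$ incurs sure loss.*

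*Proof.* (a) Given a test with at least one event, let $x$ be the least point in the union of its events. Then $x$ is the least point of each of these events that contains it. So every term of the gain vanishes at $x$.

(b) The test with $f_j=\mathbb I_{R_j}$ has gain $\sum_{j\in S}(\mathbb I_{R_j}-1)\le-1$. ∎

## 3 Templates and sufficient families

The *template* of a collection is the list of pairs $(O_j,I_j)$, $j\in M$. We look for decompositions that are valid for all collections with a given template.

**Definition 2.** Fix a template and possibility spaces. A family $\mathcal F$ of subsets of $M$ is *sufficient for coherence* if, for every collection with that template on those spaces, the coherence of all $F\in\mathcal F$ implies the coherence of $M$. Sufficiency for avoiding partial loss is defined in the same way.

A partition is *finer* than another if each of its members is included in a member of the other.

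The coherence graph of [7] has a node for each variable and a node for each $j\in M$. Its arcs go from the variables in $I_j$ to $j$, and from $j$ to the variables in $O_j$. A variable is a *source of contradiction* if it has several parents or lies on a directed cycle. Its *block* consists of the assessments from which it can be reached, together with their variables. Blocks linked by shared variables are united into *superblocks*. The *superblock partition* of $M$ consists of the superblocks and the remaining singletons.

Miranda and Zaffalon proved that the superblock partition is sufficient for coherence ([7, Theorem 3]; see also [8]). Their open problem asks for a sufficient partition that is finer than every other sufficient partition.

## 4 Prime components

For non-empty $S\subseteq M$ define

$$U_S=\bigcup_{j\in S}U_j,\qquad I_S=\bigcap_{j\in S}I_j,\qquad O_S=U_S\setminus I_S.$$

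We shall treat $S$ as if it were a single assessment on $X_{O_S}$ given $X_{I_S}$. Note that $O_S$ grows with $S$, and that

$$v\in O_S\iff v\in U_i\text{ for some }i\in S\ \text{ and }\ v\notin I_j\text{ for some }j\in S.\tag{2}$$

**Definition 3.** A non-empty proper subset $B$ of $S$ is *detachable* from $S$ if $O_B\cap U_{S\setminus B}=\emptyset$. A non-empty set is *prime* if no subset is detachable from it. The maximal prime subsets of $M$ are the *prime components*, and $\mathcal P$ is the family of all of them.

**Lemma 2.**

(a) *If $B$ is detachable from $S$, every prime $T\subseteq S$ is included in $B$ or in $S\setminus B$.*

(b) *$\mathcal P$ is a partition of $M$.*

*Proof.* (a) Otherwise $B\cap T$ would be detachable from $T$, since $O_{B\cap T}\subseteq O_B$ and $U_{T\setminus B}\subseteq U_{S\setminus B}$.

(b) Singletons are prime, and by (a) the union of two intersecting prime sets is prime. ∎

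To find the components, we look for the sources of contradiction of [7] among *groups* of assessments. Consider a family of disjoint non-empty subsets of $M$. Write $Q\to Q'$ if $O_Q\cap I_{Q'}\ne\emptyset$; this never holds for $Q=Q'$. A *conflict* is one of the following:

- an *overlap*: two distinct members $Q,Q'$ with $O_Q\cap O_{Q'}\neq\emptyset$;
- a *cycle*: distinct members $Q_1\to\dots\to Q_k\to Q_1$, with $k\ge2$.

Indices along a cycle are read modulo $k$.

**Proposition 1.**

(a) *Start from the singletons of a non-empty $S\subseteq M$. While there is a conflict, replace its members by their union. Whichever conflicts are chosen, the procedure ends with the maximal prime subsets of $S$. In particular, $\mathcal P$ can be computed in time $O(mN)$, where $N=n+\sum_j|U_j|$.*

(b) *Every prime set with at least two elements has a partition into $k\ge2$ prime sets $Q_1,\dots,Q_k$ of one of the following types:*

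- **(O)** *$k=2$ and there is a variable $w\in O_{Q_1}\cap O_{Q_2}$;*
- **(C)** *the sets $O_{Q_t}$ are pairwise disjoint, and $Q_s\to Q_t$ exactly when $t=s+1$.*

*Proof.* (a) We first show that merging a conflict among prime sets gives a prime set. By Lemma 2(a), a set $B$ detachable from the union consists of some, but not all, members of the conflict. For an overlap this contradicts $O_Q\cap O_{Q'}\ne\emptyset$. For a cycle there is a $t$ with $Q_t$ inside $B$ and $Q_{t+1}$ outside. Then $O_B\supseteq O_{Q_t}$ meets $U_{Q_{t+1}}$, again a contradiction. So all the final sets are prime.

Suppose that a prime $T\subseteq S$ meets two or more final sets. These sets have no cycle, so one of them has no arrow to the others. They also have no overlap, so that set is detachable from their union. This contradicts Lemma 2(a). Hence the final sets are the maximal prime subsets of $S$.

There are at most $m-1$ merges. In each round, computing the sets $I_Q$ and $O_Q$ and looking for an overlap takes time $O(N)$. If there is no overlap, there are at most $N$ arrows, and depth-first search finds a cycle, if one exists, in time $O(N)$.

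(b) Run the procedure on the given prime set, choosing an overlap whenever there is one, and a shortest cycle otherwise. By (a), the last step merges all the current sets. A shortest cycle has no chords, so these sets are of type (O) or (C). ∎

For type (C) we fix variables $v_t\in O_{Q_t}\cap I_{Q_{t+1}}$. They are distinct. Moreover, $v_s\in O_{Q_t}$ only if $s=t$, and $v_s\in I_{Q_t}$ only if $s=t-1$. Therefore

$$U_{Q_t}\cap\{v_1,\dots,v_k\}=\{v_{t-1},v_t\}.\tag{3}$$

**Example 1.** In the collection of the Introduction, assessments 2 and 3 form a cycle, and their union has $I=\{1\}$ and $O=\{2,3\}$. Assessments 4 and 5 overlap, and their union has $I=\{3\}$ and $O=\{4,5\}$. This union overlaps with assessment 6, and merging them leaves $I$ and $O$ unchanged. No conflict remains.

With $\underline P_6(X_4)$ instead, the last merge gives $I=\emptyset$ and $O=\{3,4,5\}$. Two further overlaps then merge everything.

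For the template $\underline P_1(X_1),\underline P_2(X_2|X_1),\underline P_3(X_2,X_3|X_1)$, the components are $\{1\}$ and $\{2,3\}$. This is the reduction found by a direct argument in [7, Example 1]. ♦

## 5 Prime components as tools to check coherence

Let $B\subseteq M$ be non-empty and $c\in\mathcal X_{I_B}$. For $j\in B$, every $j$-event is either inside $[c]$ or disjoint from it. Keeping only those inside $[c]$ gives a collection

$$\underline P_j\big(X_{O_j}\,\big|\,X_{I_j\setminus I_B},\,X_{I_B}=c\big),\qquad j\in B,$$

on the space $\mathcal X_{O_B}$. We call it the *section* of $B$ at $c$.

**Theorem 1.** *For a collection of separately coherent conditional lower previsions on arbitrary spaces, the following are equivalent:*

1. *the collection is coherent;*
2. *every prime component is coherent;*
3. *every section of every prime component is coherent.*

*The same equivalences hold for avoiding partial loss.*

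The reason is that the variables $O_B$ of a detachable set $B$ can be chosen last, without disturbing the other assessments. The same idea underlies the marginal extension theorem [6, 11], on which the proof in [7] relies. The next lemma applies it to whole groups. In the lemma and in the proof of Theorem 1, *consistent* stands throughout for one of the two properties, and tests are of the corresponding kind.

**Lemma 3.**

(a) *$B$ is consistent if and only if all its sections are. In that case the gain $h$ of any test on $B$ satisfies $\sup_{[c]}h\ge0$ for every $c\in\mathcal X_{I_B}$.*

(b) *If $B$ is detachable from $S$, and both $B$ and $S\setminus B$ are consistent, then $S$ is consistent.*

*Proof.* (a) Restrict a test on $B$ to $[c]$ by multiplying its gambles by $\mathbb I_{[c]}$, and dropping the target unless $E_0\subseteq[c]$. This gives another test on $B$, because $I_B\subseteq I_j$ for all $j\in B$. Its gain is $\mathbb I_{[c]}h$, and its events are the original events inside $[c]$. Tests of this form correspond exactly to tests on the section at $c$.

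A test with events is passed if its restriction to some $[c]$ containing one of these events is passed. This proves the equivalence.

Now let $B$ be consistent. If the restriction to $[c]$ has no events, then $h=0$ on $[c]$. Otherwise $\sup_Eh\ge0$ for some $E\subseteq[c]$.

(b) Put $A=S\setminus B$. A test on $S$ splits into a test on $A$ and a test on $B$, with $h=h_A+h_B$. If the test on $A$ has no events, then $h=h_B$, and the test is passed because $B$ is consistent.

Otherwise the test on $A$ has an event $E$ with $\sup_Eh_A\ge0$. Take $x\in E$ and vary its coordinates in $O_B$. Since $O_B\cap U_A=\emptyset$, the point stays in $E$ and $h_A$ does not change. Meanwhile $h_B$, which is $U_B$-measurable, runs through all its values on $[x_{I_B}]$. By (a), $\sup_Eh\ge h_A(x)$. Taking the supremum over $x\in E$ gives $\sup_Eh\ge0$. ∎

*Proof of Theorem 1.* Statement 1 implies statement 2, and Lemma 3(a) shows that 2 and 3 are equivalent. Assume 2. We show by induction on $|S|$ that every non-empty $S\subseteq M$ is consistent. If $S$ is prime, it lies in a prime component. Otherwise some $B$ is detachable from $S$, and Lemma 3(b) applies. ∎

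We now come to optimality.

**Theorem 2.** *Fix a template and any possibility spaces with at least two elements each. For a partition $\mathcal B$ of $M$, the following are equivalent:*

1. *$\mathcal B$ is sufficient for coherence;*
2. *$\mathcal B$ is sufficient for avoiding partial loss;*
3. *$\mathcal P$ is finer than $\mathcal B$.*

*If these conditions fail, there are conditional linear previsions, with 0–1 valued probabilities, that are coherent on each member of $\mathcal B$ and jointly incur sure loss.*

Degenerate previsions that force values along the graph were already used in [7, Lemmas 1 and 2]. Here we need more. A coherent prime set must be able to force any variable in $O_S$, even one that appears only to the right of conditioning bars. It does so by contradicting itself at the unwanted values of that variable. These values then receive probability zero, and coherence is preserved. We first need a way of combining well-orders.

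**Lemma 4.** *Let $Q_1,\dots,Q_r$ be non-empty subsets of $M$ with $O_{Q_t}\cap U_{Q_s}=\emptyset$ whenever $s<t$. For each $t$ and each $c\in\mathcal X_{I_{Q_t}}$, let $\prec_{t,c}$ be a well-order of $\mathcal X^n$. Then there is a well-order $\prec$ such that*

$$R_j(\prec)\cap[c]=R_j(\prec_{t,c})\cap[c]\qquad\text{for all }t,\ j\in Q_t,\ c\in\mathcal X_{I_{Q_t}}.$$

*Proof.* Let $W=V\setminus\bigcup_tO_{Q_t}$. For $x\in\mathcal X^n$ and $c=x_{I_{Q_t}}$, let $\kappa_t(x)$ be the smallest ordinal rank, in $\prec_{t,c}$, of a point of $[x_{U_{Q_t}}]$. Then $\kappa_t(x)$ depends only on $x_{U_{Q_t}}$, and together with $x_{I_{Q_t}}$ it determines $x_{O_{Q_t}}$. Since $I_{Q_t}\subseteq W\cup\bigcup_{s<t}O_{Q_s}$, the key

$$\big(x_W,\kappa_1(x),\dots,\kappa_r(x)\big)$$

determines $x$. Well-order $\mathcal X_W$, and let $\prec$ compare keys lexicographically.

Let $j\in Q_t$ and let $E\subseteq[c]$ be a $j$-event. Let $y$ be its $\prec$-least point and $z$ its $\prec_{t,c}$-least point. As $E$ is $U_{Q_t}$-measurable, $z$ minimises $\kappa_t$ on $E$.

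Replace the $O_{Q_t}$-coordinates of $y$ by those of $z$. The resulting point $y'$ lies in $E$ and has $\kappa_t(y')=\kappa_t(z)$. The earlier entries of its key are those of $y$. The minimality of $y$ therefore gives $\kappa_t(y)=\kappa_t(z)$. So $y$ and $z$ agree on $U_{Q_t}\supseteq U_j$, which proves the claim. ∎

**Lemma 5.** *Assume that every $\mathcal X_v$ has at least two elements, and let $S$ be prime.*

(a) *For every non-empty proper subset $A$ of $S$ there are well-orders $\prec,\prec'$ with $R_A(\prec)\cap R_{S\setminus A}(\prec')=\emptyset$.*

(b) *For every $v\in O_S$ and $a\in\mathcal X_v$ there is a well-order $\prec^*$ with $R_S(\prec^*)\subseteq\{x:x_v=a\}$.*

*Proof.* We first show that (a) implies (b) for the same $S$. Put $H=\{x:x_v=a\}$. If $v\in O_j$ for some $j\in S$, take any well-order with $H$ as an initial segment. Every $j$-event meets $H$, so $R_j(\prec^*)\subseteq H$.

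Otherwise let $A=\{j\in S:v\notin U_j\}$. By (2) this is a non-empty proper subset of $S$, and $v\in I_j$ for all $j\in S\setminus A$. Take $\prec,\prec'$ from (a). Call the sets $[x_{V\setminus\{v\}}]$ *lines*; each line contains exactly one point of $H$. Define $\prec^*$ as follows. The points of $H$ come first, ordered by comparing under $\prec$ the $\prec$-least points of their lines. The remaining points follow, ordered by $\prec'$.

- For $j\in A$, every $j$-event is a union of lines. Its least points under $\prec^*$ and $\prec$ lie on the same line, and so agree on $U_j$. Hence $R_j(\prec^*)=R_j(\prec)$.
- For $j\in S\setminus A$, the $j$-event of a point outside $H$ is disjoint from $H$. Hence $R_j(\prec^*)\setminus H=R_j(\prec')\setminus H$.

Thus $R_S(\prec^*)\setminus H\subseteq R_A(\prec)\cap R_{S\setminus A}(\prec')=\emptyset$, which is (b).

We now prove (a) by induction on $|S|$. It is vacuous for singletons. For $|S|\ge2$, take $Q_1,\dots,Q_k$ from Proposition 1(b). Both (a) and (b) hold for each $Q_t$. If some $Q_t$ meets both $A$ and $S\setminus A$, apply (a) to $Q_t$ and $A\cap Q_t$. So we may assume that $A$ is the union of some, but not all, of the $Q_t$.

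For type (O), the sets $A$ and $S\setminus A$ are $Q_1$ and $Q_2$ in some order. Apply (b) to them with the variable $w$ and two different values.

For type (C), choose maps $\phi_t:\mathcal X_{v_{t-1}}\to\mathcal X_{v_t}$ such that $\phi_k\circ\dots\circ\phi_1$ has no fixed point. For instance, name two points $0$ and $1$ in each space, and take $\phi_t=\mathbb I_{\{1\}}$ for $t<k$ and $\phi_k=1-\mathbb I_{\{1\}}$. Recall that $v_{t-1}\in I_{Q_t}$ and $v_t\in O_{Q_t}$. For each $c\in\mathcal X_{I_{Q_t}}$, part (b) gives a well-order $\prec_{t,c}$ with

$$R_{Q_t}(\prec_{t,c})\subseteq\{x:x_{v_t}=\phi_t(c_{v_{t-1}})\}.$$

List the sets $Q_t\subseteq A$ in cyclic order, starting after one that is not in $A$. Their sets $O_{Q_t}$ are disjoint, and all arrows between them point forward in the list. So Lemma 4 applies and gives a well-order $\prec$. The same argument for $S\setminus A$ gives $\prec'$.

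A point $x\in R_A(\prec)\cap R_{S\setminus A}(\prec')$ would satisfy $x_{v_t}=\phi_t(x_{v_{t-1}})$ for every $t$. Then $x_{v_k}$ would be a fixed point of $\phi_k\circ\dots\circ\phi_1$, which is impossible. ∎

*Proof of Theorem 2.* By Theorem 1, statement 3 implies statements 1 and 2. If 3 fails, there are $S\in\mathcal P$ and $B\in\mathcal B$ such that $A=S\cap B$ is a non-empty proper subset of $S$. Take $\prec,\prec'$ from Lemma 5(a). Assign $P_j^\prec$ to each $j\in B$, and $P_j^{\prec'}$ to each $j\notin B$.

Every member of $\mathcal B$ uses a single well-order, so it is coherent by Lemma 1(a). By Lemma 1(b), $S$ incurs sure loss, and hence so does $M$. Thus statements 1 and 2 fail. ∎

Applying Theorem 2 to the superblock partition, which is sufficient, gives the following.

**Corollary 1.** *For every template, $\mathcal P$ is finer than the superblock partition.*

**Example 2.** Take a connected directed acyclic graph on $\{1,\dots,k\}$ in which each node $t$ has a set $\mathrm{pa}(t)$ of at most $d$ parents. Attach to $t$ two binary variables $Y_t,Z_t$ and the assessments

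$$\underline P(Y_t\,|\,Z_t,Y_{\mathrm{pa}(t)}),\qquad \underline P(Z_t\,|\,Y_t,Y_{\mathrm{pa}(t)}).$$

Every $Y_t$ lies on a cycle of the coherence graph, and the blocks of adjacent nodes share a variable. So there is a single superblock, whose space has $4^k$ points.

Merging each pair gives $O=\{Y_t,Z_t\}$ and $I=Y_{\mathrm{pa}(t)}$, and no conflict remains. Theorem 1 therefore reduces coherence to at most $2^dk$ problems, each with two assessments on a space of four points.

This reduction does not need small junction trees. For an $r\times r$ grid directed rightwards and downwards, with $r\ge2$, we have $d=2$. Yet the grid has treewidth $r$, so every junction tree has a node with more than $r$ variables. ♦

## 6 Overlapping subcollections

Theorem 2 leaves open whether a large component could be replaced by smaller sets that overlap. To study this, we determine where a minimal inconsistency can be located. Call a prime component *flat* if $I_i\not\subseteq I_j$ for all distinct $i,j$ in it.

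**Theorem 3.** *Fix a template and a family $\mathcal C$ of subsets of $M$. The following are equivalent:*

1. *for some possibility spaces and some collection with this template, the minimal subsets that do not avoid partial loss are exactly the members of $\mathcal C$;*
2. *the members of $\mathcal C$ are prime, have at least two elements, and none includes another.*

*The spaces can be taken finite. If, in addition, every member of $\mathcal C$ lies in a flat prime component, the collection can be chosen so that $\mathcal C$ is also the family of its minimal incoherent subsets.*

For the proof we give each set that is meant to be consistent its own order. The orders must be so different that no point can follow one of them on part of a prime set and another on the rest.

**Definition 4.** A family $(\prec_l)_{l\in L}$ of total orders on a finite space $\mathcal X^n$ is *rigid on $S$* if, for any labels $l_j\in L$, $j\in S$,

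$$\bigcap_{j\in S}R_j(\prec_{l_j})\ne\emptyset\quad\text{implies that all the }l_j\text{ are equal.}$$

**Lemma 6.** *For every non-empty finite set $L$, there are finite spaces and a family of orders indexed by $L$ that is rigid on every prime set.*

*Proof.* We use the following composition. Let $(\prec_l)_{l\in L}$ be orders on a finite product $\mathcal Y^n$. Let $(\prec_{l,\eta})$ be orders on a finite product $\mathcal Z^n$, indexed by $L\times\mathcal Y^n$. Put $\mathcal X_v=\mathcal Y_v\times\mathcal Z_v$, and define

$$(y,z)<_l(y',z')\iff y\prec_ly',\ \text{ or }\ y=y'\text{ and }z\prec_{l,y}z'.$$

A $j$-event is a product $[y_{I_j}]\times[z_{I_j}]$. Its least point is found by minimising first $y$ and then $z$. Hence

$$(y,z)\in R_j(<_l)\iff y\in R_j(\prec_l)\ \text{ and }\ z\in R_j(\prec_{l,\eta}),\quad\text{where }\eta=\mu_j^{\prec_l}(y).\tag{4}$$

If $\prec_{l,\eta}$ does not depend on $\eta$, then (4) shows that the composition is rigid wherever either of the two families is. It is therefore enough to treat one prime set $S$ at a time. We do so by induction on $|S|$, for all $L$ at once. Every family is rigid on a singleton.

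Let $|S|\ge2$, and take $Q_1,\dots,Q_k$ from Proposition 1(b). We specify $\mathcal Y^n$ and $(\prec_l)$ below. Given these, the induction hypothesis and the previous paragraph provide a family $(\prec_{l,\eta})$, with label set $L\times\mathcal Y^n$, that is rigid on every $Q_t$. Form the composition.

Suppose that $(y,z)\in R_j(<_{l_j})$ for all $j\in S$. By (4) and rigidity on $Q_t$, the pair $\big(l_j,\mu_j^{\prec_{l_j}}(y)\big)$ has the same value $(\lambda_t,\xi^t)$ for all $j\in Q_t$. Also by (4), $y$ agrees with $\xi^t$ on $U_j$ for each $j\in Q_t$. Thus

$$y_{U_{Q_t}}=\xi^t_{U_{Q_t}},\quad\text{and }\xi^t\text{ is the }\prec_{\lambda_t}\text{-least point of }[y_{I_j}]\text{ for every }j\in Q_t.\tag{5}$$

It remains to choose $(\prec_l)$ so that (5) forces the $\lambda_t$ to be equal.

*Type (O).* Let $\mathcal Y_w=L$, and let the other $\mathcal Y_v$ be singletons. Let $\prec_l$ start with the point whose $w$-coordinate is $l$. For $t=1,2$, by (2) some $j\in Q_t$ has $w\notin I_j$, so $\xi^t_w=\lambda_t$. By (5), $\lambda_1=y_w=\lambda_2$.

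*Type (C).* Identify $L$ with $\mathbb Z_q$, where $q=|L|$. Let each $\mathcal Y_{v_t}$ be $\mathbb Z_q^k$, with unit vectors $e_1,\dots,e_k$, and let the other $\mathcal Y_v$ be singletons. Let $\prec_l$ have as an initial segment the set

$$\Delta_l=\{\eta\in\mathcal Y^n:\ \eta_{v_t}-l\,e_t\text{ does not depend on }t\}.$$

By (2), some $j\in Q_t$ has $v_t\notin I_j$. By (3), the only one of $v_1,\dots,v_k$ in $I_j$ is then $v_{t-1}$. So $[y_{I_j}]$ meets $\Delta_{\lambda_t}$, and therefore $\xi^t\in\Delta_{\lambda_t}$. Now (5) gives

$$y_{v_t}-y_{v_{t-1}}=\lambda_t(e_t-e_{t-1}).$$

Summing around the cycle yields $\sum_t(\lambda_t-\lambda_{t+1})e_t=0$. Hence the $\lambda_t$ are equal. ∎

Summing modular equations in this way is a standard source of locally consistent but globally inconsistent systems; see the Tseitin-type constructions in [1].

*Proof of Theorem 3.* Assume statement 1. A minimal set that does not avoid partial loss has at least two elements, and it is prime by Lemma 3(b). Distinct minimal sets are incomparable. This gives statement 2.

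Assume statement 2. Let $L$ be the family of subsets of $M$ that include no member of $\mathcal C$. It contains all singletons. Take $\mathcal X^n$ and $(\prec_l)_{l\in L}$ from Lemma 6. Add one bit to each variable, so that the spaces become $\mathcal X_v\times\{0,1\}$. Define

$$R_j=\Big(\bigcup_{l\in L,\ j\in l}R_j(\prec_l)\Big)\times\{0,1\}^n,\qquad \underline P_j(f|E)=\min_{E\cap R_j}f.$$

The set $R_j$ is $U_j$-measurable. It meets every $j$-event, because $\{j\}\in L$. So $\underline P_j$ is well defined and separately coherent.

*Members of $\mathcal C$ incur sure loss.* Let $C\in\mathcal C$. A point of $\bigcap_{j\in C}R_j$ gives labels $l_j\in L$ with $j\in l_j$ and $\bigcap_{j\in C}R_j(\prec_{l_j})\neq\emptyset$. By rigidity these labels are one set $l$. Then $C\subseteq l$, contrary to the definition of $L$. So $\bigcap_{j\in C}R_j=\emptyset$, and Lemma 1(b) applies.

*Members of $L$ avoid partial loss.* Let $F\in L$ and $d\in\{0,1\}^n$. Order the points $(x,b)$ first by $x$, using $\prec_F$, and then lexicographically by $b$, preferring the value $d_v$ in coordinate $v$. Call this order $<_{F,d}$. For $j\in F$,

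$$\text{the least point of each }j\text{-event lies in }R_j\text{ and has bit }d_v\text{ at every }v\notin I_j.\tag{6}$$

So the linear previsions induced by $<_{F,d}$ dominate the $\underline P_j$, $j\in F$. A test on $F$ without a target has the same events for both collections, and its gain for the $\underline P_j$ is at least its gain for the linear previsions. By Lemma 1(a), the test is passed. This proves statement 1.

*The flat case.* Suppose that each member of $\mathcal C$ lies in a flat component. On the components that are not flat, replace the $\underline P_j$ by the linear previsions induced by one fixed order. The members of $\mathcal C$ still incur sure loss. We must show that every $F\in L$ is coherent. By Theorem 1 applied to $F$, we may assume that $F$ is prime. By Lemma 1(a), we may then assume that it lies in a flat component.

Only tests with a target $(j_0,f_0,E_0)$ remain to be considered. Let $p=(x,b)$ minimise $f_0$ on $E_0\cap R_{j_0}$, and put $d_v=1-b_v$ for all $v$. Modify $<_{F,d}$ by moving $E_0$ to the end, with $p$ first among its points.

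For $j\in F\setminus\{j_0\}$, flatness gives a variable $v\in I_{j_0}\setminus I_j$. By (6), the old least point of any $j$-event has bit $d_v$ at $v$, whereas every point of $E_0$ has bit $b_v$ there. That point is therefore outside $E_0$, and it remains least. The $j_0$-events other than $E_0$ also keep their least points. The least point of $E_0$ is now $p\in R_{j_0}$.

So the linear previsions induced by the modified order still dominate the $\underline P_j$, $j\in F$. At the target they take the value $f_0(p)=\underline P_{j_0}(f_0|E_0)$. The gain for the $\underline P_j$ is again at least the gain for these linear previsions, and the test is passed by Lemma 1(a). ∎

**Corollary 2.** *Fix a template and any family $\mathcal F$ of subsets of $M$.*

(a) *$\mathcal F$ is sufficient for avoiding partial loss on all finite spaces if and only if every prime component with at least two elements is included in a member of $\mathcal F$. In that case $\mathcal F$ is sufficient for both avoiding partial loss and coherence, on arbitrary spaces.*

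(b) *If $\mathcal F$ is sufficient for coherence on all finite spaces, then every flat prime component with at least two elements is included in a member of $\mathcal F$. So when all components are flat, the criterion in (a) also characterises sufficiency for coherence on all finite spaces.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, let $S$ be a component with at least two elements that is included in no member of $\mathcal F$. Theorem 3 with $\mathcal C=\{S\}$ gives a collection in which every member of $\mathcal F$ avoids partial loss and $M$ does not. If $S$ is flat, the members of $\mathcal F$ can be made coherent. ∎

**Example 3.** Flatness cannot simply be dropped from (b). The template $\underline P_1(X_1),\underline P_2(X_2),\underline P_3(X_1,X_2)$ is prime. Suppose that $\{1,3\}$ and $\{2,3\}$ are coherent. The tests with gains $\pm\big(G_j(f)-G_3(f)\big)$, $j=1,2$, show that $\underline P_1$ and $\underline P_2$ are restrictions of $\underline P_3$.

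By superadditivity, the gain of any test on all three assessments is then at least $G_3(f_1+f_2+f_3)-G_3(f_0)$, with $f_0=0$ if there is no target. Its supremum is non-negative by (1). So $\{\{1,3\},\{2,3\}\}$ is sufficient for coherence. ♦

## 7 Discussion

The problem posed by Miranda and Zaffalon has an answer that depends on the template alone. As long as each variable has at least two values, the prime components form the finest sufficient partition. It is the same for finite and infinite spaces, for linear and lower previsions, and for coherence and avoiding partial loss.

It is interesting to compare this with weak coherence, for which the superblock partition is optimal [7, Proposition 2]. By Corollary 1 and Example 2, the stronger property decomposes at least as far as the weaker one, and sometimes much further. Lemma 3(a) explains why. A coherent group is consistent at every value of its common conditioning variables, so it places no constraint on them. A weakly coherent group may rely on some of those values having probability zero, and must then be compared with the assessments upstream.

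For overlapping families our answer is complete for avoiding partial loss, but only partial for coherence. When conditioning sets are nested, coherence can pass information from one subcollection to another through a shared assessment. Example 3 shows this, and so does Vorob'ev's theorem on marginal distributions [1, 10]. We have not characterised the sufficient overlapping families in that case.

Theorem 3 and Corollary 2 also differ from Theorem 2 in two respects: their counterexamples are imprecise, and their finite spaces grow with the template. The corresponding questions for linear previsions, and for spaces of a prescribed size, are left open.
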